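# The Cost of Partitioning First in Large-Scale Information Gathering with Multiple Mobile Robots

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of robots can divide its workspace before it knows where observations will be needed. We ask how much mission time this costs in the worst case. In our model, $m$ robots share an $n\times n$ grid, where $n=m^{\xi}$ is a power of two and $\xi\ge1$. Each robot is charged one crossing of the grid for deployment, and an observation takes no longer than one grid step. The partition may be random, and the observation sites are arbitrary but independent of it.

We prove that the best partition has worst-case expected slowdown $m^{1-\alpha(\xi)}$ relative to a fully coordinated team, up to factors polylogarithmic in $n$. Here $\alpha$ is an explicit piecewise linear staircase. It equals $1/2,1/3,\dots$ on whole intervals and decays like $1/\log_2\xi$. The optimum is attained by randomly interleaved territories. For every fixed $\xi>1$, deterministic partitions and random convex partitions are polynomially worse.

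## 1 Introduction

Partitioning is one of the simplest ways to coordinate mobile robots. Once every location has an owner, each robot can store its own part of the map and plan its own route. The same territories can be kept from one mission to the next, while the phenomenon of interest moves.

Patten, Fitch and Sukkarieh [Patten *et al.*, 2013] apply this idea to information gathering on a large grid. Their robots first partition the workspace and then greedily choose equal numbers of observations in their own cells. The quota balances the work, but their information guarantee falls as $1/m$, because the useful locations may all lie in one cell. They leave open whether partitioning can be time-optimal, as it is in stochastic vehicle routing.

In this paper we keep their order of operations and remove the quota. The territories are fixed first. The informative sites are then revealed, and each robot visits those it owns. How much slower is this than dividing the sites after seeing them, and what should the territories look like?

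Two requirements conflict. Territories should be finely mixed, so that a small region with many sites is shared by many robots. They should also be coherent, so that sites along a curve do not draw every robot along the whole curve. Both requirements arise at every spatial scale.

We resolve this conflict for an $n\times n$ grid with $n=m^\xi\ge m$, short observation times, and one crossing of the grid charged for deployment. Up to factors polylogarithmic in $n$, the optimal slowdown is $m^{1-\alpha(\xi)}$, with $\alpha$ given by (6). A team that partitions first is therefore worth about $m^{\alpha(\xi)}$ coordinated robots on its hardest missions. For example,

$$\alpha(2)=\tfrac34,\qquad \alpha(3)=\tfrac47,\qquad \alpha(\xi)=\tfrac12\quad\text{for }\tfrac72\le\xi\le\tfrac{11}2.$$

The exponent is positive for every $\xi$. In contrast, deterministic territories have slowdown of order $m$ once $n\ge m^2$, and random convex territories once $n\ge m^3$. For fixed $\xi$, our lower bound also holds, with an arbitrarily small loss in the exponent, when the team may abandon a sufficiently small constant fraction of the information.

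## 2 Related Work

Greedy selection of $K$ observations achieves a fraction $1-1/e$ of the optimum for a normalised monotone submodular objective [Nemhauser *et al.*, 1978]. Singh et al. [Singh *et al.*, 2009] plan informative paths for several robots in sequence. Patten et al. [Patten *et al.*, 2013] replace sequential planning by a partition. We take from them the gridded workspace and the division of mission time into deployment, touring and observation.

When the sites are known, splitting a single tour balances a team to within a constant factor [Frederickson *et al.*, 1978]. Partitions chosen in advance have mostly been studied for independent random demands. With a known density, they give optimal unbiased policies in heavy load [Pavone *et al.*, 2011] and asymptotically balanced tours [Carlsson, 2012]. Carlsson and Delage [Carlsson and Delage, 2013] treat densities known only through their moments. Our sites need not follow any distribution.

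The closest model is that of Hwang, Jaillet and Zhou [Hwang *et al.*, 2014], who compare a static partition with a central planner on worst-case requests. Their objective is total distance. They show that the Voronoi partition has ratio $m$ and that $O(\log m)$ is achievable for collinear depots. Total distance does not reward sharing the work, so the conflict described above does not arise. Universal tours [Platzman and Bartholdi, 1989] fix a visiting order in advance, rather than an assignment to vehicles. We know of no earlier determination of the worst-case mission time of static partitions.

Several of our tools come from other areas. Interleaving is used to spread spatial data over disks [Du and Sobolewski, 1982]. Testing a set against a random Cantor set by a second-moment estimate goes back to [Hawkes, 1981; Lyons, 1992]. Reducing a multiscale problem to optimisation over Lipschitz functions is familiar in fractal geometry [Keleti and Shmerkin, 2019]. We also use the moment iteration of [Khas'minskii, 1959] and the averaging principle of [Yao, 1977].

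## 3 Problem Statement

Let $G=\{0,\dots,n-1\}^2$ be a grid of $N=n^2$ sensing locations, where $n$ is a power of two. There are $m$ robots, with $2\le m\le n$. Logarithms are to base two, and we put

$$\nu=\log n,\qquad \mu=\log m,\qquad \lambda=\nu+\mu,\qquad \xi=\nu/\mu .$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

Robots move at unit speed and may cross each other's territories. An observation takes time $s\in[0,1]$. Let $L(A)$ be the length of a shortest closed Euclidean tour through $A\subseteq G$, with $L(A)=0$ if $|A|\le1$. A robot responsible for $A$ needs time

$$t(A)=\sqrt2\,n+L(A)+s|A|. \tag{1}$$

The first term is the deployment allowance, corresponding to $\operatorname{diam}(Q)/v$ in [Patten *et al.*, 2013].

A *partition* $P=(C_1,\dots,C_m)$ divides $G$ into territories of any shape, some of which may be empty. For a set of sites $Z\subseteq G$, its mission time and the coordinated mission time are

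$$T_P(Z)=\max_i t(Z\cap C_i),\qquad T^*(Z)=\min_P T_P(Z). \tag{2}$$

The *slowdown* of a random partition is $\max_Z \mathbb E\,T_P(Z)/T^*(Z)$. Thus $Z$ may depend on the distribution of $P$, but not on its outcome. The problem is to find the least possible slowdown, which we denote by $R(n,m)$.

In an application, $Z$ might be the greedy choice of $K$ observations. Every set arises in this way. Suppose each location of $Z$ carries an independent fair bit that is observed without noise, and all other locations are deterministic. The mutual information gained by visiting $V$ is then $F(V)=|V\cap Z|$. For $K=|Z|$, the set $Z$ is both the greedy choice and the unique optimum.

## 4 Tours and Profiles

For an integer $0\le x\le\nu$, a *square of level $x$* is one of the aligned $2^x\times2^x$ blocks that tile $G$. Each square of positive level has four children. Let $N_x(A)$ be the number of level-$x$ squares that meet $A$. We begin with three standard estimates.

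**Lemma 1** (Tour Estimates)**.** *For every $A\subseteq G$:*

*(a) $2^xN_x(A)\le4(n+L(A))$ for every level $x$;*

*(b) $t(A)\lesssim n+\sum_{x=0}^{\nu}2^xN_x(A)$, even if $A$ is visited in depth-first order of the squares;*

*(c) $T^*(A)\asymp n+L(A)/m$.*

*Proof.* (a) Cut an optimal tour into $\lfloor L(A)/2^x\rfloor+1$ arcs shorter than $2^x$. The sites on one arc lie in at most four level-$x$ squares.

(b) Join the lower left location of each square meeting $A$ to that of its parent. This tree has length at most $\sqrt2\sum_x2^xN_x(A)$. Traverse it depth first and take shortcuts. The observation time is at most $N_0(A)$.

(c) Cut an optimal tour into $m$ equal arcs. Each contains at most $1+L(A)/m$ sites and closes to a tour of length at most $2L(A)/m$. Conversely, any $m$ tours can be joined at extra cost at most $2\sqrt2\,nm$. Hence $L(A)\le2mT^*(A)$, and also $n\le T^*(A)$. □

A *profile* is a function $h:\{0,\dots,\nu\}\to[0,\infty)$. Informally, $2^{h(x)}$ robots share a square of level $x$. Define

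$$g_h(x)=\min_{0\le y\le x}\{h(y)+x-y\}, \tag{3}$$

$$c_h(x,r)=\min\{\lambda+g_h(x),\ 2r-x+h(x)\}-h(r),\qquad c(h)=\max_{0\le x\le r\le\nu}c_h(x,r). \tag{4}$$

To interpret (4), suppose that sites with tour length $nm=2^\lambda$ are concentrated in a square of level $r$. Then $2^{c_h(x,r)}$ estimates the time one robot can be made to spend moving between squares of level $x$. The first term in the minimum reflects the limited supply of sites. The second reflects the limited extent of the robot's territory. Section 5 makes this precise in both directions.

We can now define the exponent. Put

$$q_j=\frac{2+4^{-\lfloor j/2\rfloor}}3\quad(j\ge0),\qquad \xi_k=2^{k-1}\Big(2-\frac{q_{k-1}}{k-1}\Big)-1\quad(k\ge2). \tag{5}$$

The sequence $\xi_2=1,\ \xi_3=11/2,\ \xi_4=13,\dots$ increases to infinity. For $\xi_k\le\xi<\xi_{k+1}$, let

$$\alpha=\alpha(\xi)=\max\left\{\frac1k,\ \ \frac{3-2^{1-k}(\xi+1)}{k-1+q_{k-1}},\ \ \frac{2-2^{-k}(\xi+1)}{k-1+q_k}\right\}. \tag{6}$$

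Substituting $\xi\ge\xi_k$ and using $q_{k-1}/2\le q_k$ gives

$$\frac1k\le\alpha\le\frac1{k-1}. \tag{7}$$

**Lemma 2** (Optimal Profile)**.**

*(a) There is an integer-valued profile with $h(0)=0$, $h(\nu)=\lfloor\mu\rfloor$, increments in $\{0,1,2\}$, and $c(h)\le\lambda-\alpha\mu+2$.*

*(b) Every profile with $h(\nu)\le\mu+1$, monotone or not, has $c(h)\ge\lambda-\alpha\mu-3$.*

*Proof.* We first work with non-negative functions on the real interval $[0,\nu]$, using an infimum in (3) and a supremum in (4). Fix $0<\theta\le\mu$. The condition $c(h)\le\lambda-\theta$ says that

$$h(r)\ge\theta+\min\{g_h(x),\ h(x)+2r-x-\lambda\}\qquad(0\le x\le r\le\nu). \tag{8}$$

We construct the least non-negative solution of (8).

*Step 1: a staircase.* Starting from $a_0=b_0=-\theta$, let

$$a_{j+1}=\frac{\lambda+b_j}2,\qquad b_{j+1}=\frac{\lambda+a_j-\theta}2. \tag{9}$$

Since $q_{j+1}=(q_{j-1}+2)/4$, induction gives, for $j\ge1$,

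$$a_j=(1-2^{-j})\lambda-\tfrac12\theta q_{j-1},\qquad b_j=(1-2^{-j})\lambda-\theta q_j. \tag{10}$$

Thus $0<a_1\le\nu$, and the $a_j$ increase to $\lambda-\theta/3>\nu$. The differences $d_j=a_j-b_j$ satisfy $d_{j+1}=(\theta-d_j)/2$, so $0\le d_j\le\theta/2$. From (9),

$$a_{j+1}-b_j=\lambda-a_{j+1},\qquad a_{j+1}-a_j=2(\lambda-a_{j+2})-d_{j+1}-d_j .$$

As $\lambda-\nu=\mu\ge\theta$, we obtain

$$a_{j+1}\le\nu\ \Longrightarrow\ b_j+\theta\le a_{j+1}, \tag{11}$$

$$a_{j+2}\le\nu\ \Longrightarrow\ a_j+\theta\le a_{j+1}. \tag{12}$$

For $j\ge1$, define

$$\psi_j(r)=(j-1)\theta+\min\{2(r-a_j),\ r-b_j,\ \theta\}. \tag{13}$$

This function equals $(j-1)\theta$ at $a_j$, rises with slope two or one until $b_j+\theta$, and then equals $j\theta$. Let $H=0$ on $[0,a_1]$ and $H=\psi_j$ on $[a_j,a_{j+1}]\cap[0,\nu]$. By (11), $H$ is continuous, with slopes in $\{0,1,2\}$. Also $H\ge\psi_j$ on $[a_j,\nu]$.

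*Step 2: $H$ satisfies (8).* Note that $\psi_1(r)=\min\{\theta,\theta+2r-\lambda\}$, because $r-b_1$ is the average of $2(r-a_1)$ and $\theta$. If $x\le a_1$, the right side of (8) is therefore at most $\psi_1(r)\le H(r)$.

Now let $a_j\le x\le a_{j+1}$ with $j\ge1$. Taking $y=a_j$ and $y=x$ in (3), and using (13), gives

$$g_H(x)\le(j-1)\theta+\min\{x-a_j,\theta\},\qquad H(x)\le(j-1)\theta+\min\{x-b_j,\theta\}.$$

The right side of (8) is thus at most

$$j\theta+\min\{\theta,\ \ x-a_j,\ \ 2(r-a_{j+1}),\ \ \theta+2r-x-\lambda\}. \tag{14}$$

There are three cases.

- If $r\ge a_{j+1}$, the second and fourth entries average to $r-b_{j+1}$. So (14) is at most $\psi_{j+1}(r)\le H(r)$.
- If $b_j+\theta\le r<a_{j+1}$, the third entry is negative. So (14) is less than $j\theta=H(r)$.
- Otherwise, $H$ has slope at least one on $[x,r]$. Since $r+\theta\le\lambda$, we have $H(r)-H(x)\ge r-x\ge\theta+2r-x-\lambda$, which gives (8).

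*Step 3: every non-negative solution $h$ of (8) satisfies $h\ge\psi_j$ on $[a_j,\nu]$.* For $j=1$, take $x=0$ in (8). Suppose the claim holds up to $j$, and that $a_{j+1}\le\nu$.

Put $u_i=(i-1)\theta-a_i$. By (12), $u_1\ge\dots\ge u_j$. For $i\le j$ and $y\in[a_i,\nu]$, we know that $h(y)\ge(i-1)\theta+\min\{y-a_i,\theta\}$. Hence $h(y)-y$ is at least $u_1$ on $[0,a_1]$, at least $\min\{u_i,u_{i+1}\}$ on $[a_i,a_{i+1}]$ for $i<j$, and at least $u_j$ on $[a_j,a_j+\theta]\cap[0,\nu]$. It follows that

$$g_h(x)\ge(j-1)\theta+x-a_j\qquad\text{for }0\le x\le\min\{a_j+\theta,\nu\}.$$

Let $r\in[a_{j+1},\nu]$ and $I=[b_j+\theta,\ a_j+\theta]$. For $x\in I$ with $x\le r$ we also have $h(x)\ge j\theta$, so (8) yields

$$h(r)\ge j\theta+\min\{x-a_j,\ \theta+2r-x-\lambda\}. \tag{15}$$

The two entries agree at $x^*=a_j+r-b_{j+1}$. We have $x^*\le r$ because $a_j+\theta\le\lambda$. Choose the point $x$ of $I$ nearest to $x^*$. By (11), it too is at most $r$.

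The minimum in (15) is then $2(r-a_{j+1})$, $r-b_{j+1}$ or $\theta$, according to whether $x^*$ lies below, in or above $I$. In each case $h(r)\ge\psi_{j+1}(r)$.

*Step 4: the critical value of $\theta$.* Let $\xi_k\le\xi<\xi_{k+1}$. By (10),

$$\psi_k(\nu)=\min\big\{k\theta,\ \ (k-1+q_{k-1})\theta+2^{1-k}\lambda-2\mu,\ \ (k-1+q_k)\theta+2^{-k}\lambda-\mu\big\}. \tag{16}$$

Take $\theta=\alpha\mu$. Comparing (16) with (6) shows that $\psi_k(\nu)=\mu$. By (13) and (7), $2(\nu-a_k)\ge\mu-(k-1)\theta\ge0$, so $a_k\le\nu$.

We also have $\nu<a_{k+1}$. If $\alpha=1/k$, this is equivalent to $\xi<\xi_{k+1}$ by (10). If $\alpha>1/k$, then $\psi_k(\nu)<k\theta$, so $\nu<b_k+\theta$, and the claim follows from (11). Consequently $H(\nu)=\mu$.

*Step 5: rounding.* For (a), take $\theta=\alpha\mu$ and $h(x)=\lfloor H(x)\rfloor$. Its end values and increments are as required. Rounding $y$ down in (3) gives $g_h\le g_H+1$. Since $H-1\le h\le H$ at integers, Step 2 gives $c(h)\le c(H)+2\le\lambda-\alpha\mu+2$.

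For (b), observe that $c_h(\nu,\nu)\ge\nu-1$. This suffices if $\alpha\mu+2>\mu$. Otherwise let $\theta=\alpha\mu+2$, and suppose that $c(h)<\lambda-\alpha\mu-3$. The extension $\tilde h(x)=h(\lceil x\rceil)$ satisfies $g_{\tilde h}(x)\le g_h(\lceil x\rceil)$, so

$$c_{\tilde h}(x,r)\le c_h(\lceil x\rceil,\lceil r\rceil)+1\le\lambda-\theta .$$

Increasing $\theta$ decreases $a_k$, so we still have $a_k\le\nu$. Step 3 now gives $h(\nu)\ge\psi_k(\nu)$. Every entry of (16) has slope at least one in $\theta$, so Step 4 gives $\psi_k(\nu)\ge\mu+2$. This contradicts $h(\nu)\le\mu+1$. □

## 5 Decentralised Algorithm

Algorithm 1 turns the optimal profile into territories. It uses $2^{\lfloor\mu\rfloor}>m/2$ of the robots, named by binary strings of length $\lfloor\mu\rfloor$. The owner of a location is determined a few bits at a time, at the scales where the profile rises. Each territory is a random Cantor-like set. The random choices are shared before deployment. When the sites become known, each robot runs Alg. 2 on those it owns.

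**Algorithm 1** Interleaved Partition

**INPUT:** $n$, $m$, shared random bits

1. Compute the profile $h$ of Lemma 2(a), using (9) and (13) with $\theta=\alpha\mu$.
2. For every square of every level $x\ge1$, independently do the following. Put $e=h(x)-h(x-1)$. Label the four children with the binary strings of length $e$, each used $2^{2-e}$ times, in uniformly random order.
3. Assign each location to the robot named by the concatenated labels on the path from $G$ to that location.

**Algorithm 2** VisitSites

**INPUT:** the robot's own sites $Z\cap C_i$

1. Sort the sites in depth-first order of the squares.
2. Travel through them in that order, observing at each.

**Theorem 1** (Performance of the Interleaved Partition)**.** *In the model of Section 3, every territory produced by Alg. 1 has fewer than $2N/m$ locations. For every fixed $Z\subseteq G$,*

$$\mathbb E\,T_P(Z)\ \lesssim\ m^{1-\alpha(\xi)}\,(\log n)^2(\log m)\ T^*(Z). \tag{17}$$

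*The same bound holds when the robots follow the tours of Alg. 2.*

*Proof.* Fix one of the named robots, $i$. Call a square *alive* if the labels leading to it spell a prefix of $i$'s name. An alive square $B$ of level $r$ contains exactly $4^{r-x}2^{h(x)-h(r)}$ alive squares of level $x$. Taking $B=G$ and $x=0$ gives $|C_i|=N2^{-\lfloor\mu\rfloor}<2N/m$. Given that $B$ is alive, each level-$y$ square inside it is alive with probability $2^{h(y)-h(r)}$.

Put $\tau=1+L(Z)/(nm)$. By Lemma 1, $T^*(Z)\asymp n\tau$ and $N_y(Z)\le4\tau2^{\lambda-y}$.

Fix a level $x$. For a square $B$ of level $r\ge x$, let $W(B)=N_x(Z\cap C_i\cap B)$. We bound this in two ways. Counting alive squares of level $x$ gives

$$W(B)\le2^{2r-2x+h(x)-h(r)}.$$

For any $y\le x$, $W(B)$ is also at most the number of alive level-$y$ squares in $B$ that meet $Z$. Given that $B$ is alive, this number has mean at most $4\tau2^{\lambda-y+h(y)-h(r)}$. Taking the best of these bounds and applying Lemma 2(a), we get

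$$\mathbb E[W(B)\mid B\text{ alive}]\ \le\ 4\tau\,2^{c_h(x,r)-x}\ \le\ \Phi_x,\qquad\text{where }\Phi_x=16\,\tau\,n\,m^{1-\alpha}2^{-x}\ge1. \tag{18}$$

We next bound the moments of $W=W(G)$. Write $W=\sum_DI_D$, where $I_D$ indicates that the level-$x$ square $D$ meets $Z\cap C_i$. Fix such squares $D_1,\dots,D_p$, not necessarily distinct. Condition on the random choices made at these squares, their ancestors and their descendants. This determines $I_{D_1},\dots,I_{D_p}$.

The rest of $G$ is a disjoint union of at most $3p\nu$ squares of level at least $x$, each a child of an ancestor of some $D_j$. The conditioning determines which of them are alive. It is independent of the choices inside them. By (18), the conditional mean of $W$ is at most $p+3p\nu\Phi_x\le4p\nu\Phi_x$.

Multiplying by $I_{D_1}\cdots I_{D_p}$ and summing over all $p$-tuples gives

$$\mathbb E\,W^{p+1}\le4p\nu\Phi_x\ \mathbb E\,W^p .$$

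Since $\mathbb E\,W\le\Phi_x$, it follows that $\mathbb E\,W^p\le(4p\nu\Phi_x)^p$. This holds for every robot. With $p=\lceil\mu\rceil$,

$$\mathbb E\max_iN_x(Z\cap C_i)\le\Big(\sum_i\mathbb E\,N_x(Z\cap C_i)^p\Big)^{1/p}\le8p\nu\Phi_x .$$

Lemma 1(b), which covers the tours of Alg. 2, now gives

$$\mathbb E\,T_P(Z)\lesssim n+\sum_{x=0}^\nu2^xp\nu\Phi_x\lesssim\mu\nu^2m^{1-\alpha}\,n\tau .$$

This is (17). □

No partition does substantially better, even if the team sees all of $Z$ and may skip a few sites.

**Theorem 2** (Limit for Every Partition)**.** *In the model of Section 3, let $J$ be an integer with $1\le J\le\log n$. Consider any random partition $P$, and any rule that chooses sites $V\subseteq Z$ to visit after seeing $P$ and $Z$. Suppose that, for every $Z$,*

$$\mathbb E|V|\ge\Big(1-\frac1{8J}\Big)|Z|\qquad\text{and}\qquad\mathbb E\,T_P(V)\le\rho\,T^*(Z).$$

*Then*

$$\rho\ \gtrsim\ \frac{m^{1-\alpha(\xi)}}{J\,n^{2/J}(\log n)^3}. \tag{19}$$

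*Proof.* We construct one random set $Z$ that is hard for every fixed partition.

*The sites.* Choose $r$ uniformly from the $J$ levels in $\mathcal R=\{\lceil j\nu/J\rceil:1\le j\le J\}$. Choose a uniformly random square $B$ of level $r$, and put

$$y=\max\{0,\lceil2r-\lambda\rceil\}\le r.$$

Keep all level-$y$ squares in $B$. Working downwards, keep two of the four children of each kept square, uniformly and independently. Let $Z$ be the set of kept locations. Each location of $B$ belongs to $Z$ with probability $2^{-y}$, and

$$|Z|=2^{2r-y}\le2^\lambda,\qquad\text{with }|Z|\ge2^{\lambda-1}\text{ if }y>0. \tag{20}$$

The quantity $2^xN_x(Z)$ equals $|Z|$ for $x\le y$, equals $2^{2r-x}$ for $y\le x\le r$, and is at most $n$ for $x>r$. It is therefore always at most $nm$. Lemma 1 gives $L(Z)\lesssim\nu nm$, and so

$$T^*(Z)\lesssim\nu n. \tag{21}$$

*Profiles of a fixed partition.* Fix $P$. Let $D_x(z)$ be the level-$x$ square containing $z$. For $z\in C_i$, define the profile

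$$h_z(x)=\log\frac{4^x}{|C_i\cap D_x(z)|}.$$

Territories with fewer than $N/(2m)$ locations cover at most half of $G$. Thus $h_z(\nu)\le\mu+1$ for at least half of all locations, and Lemma 2(b) applies to each of them.

Since $h_z(r+1)\le h_z(r)+2$, increasing $r$ by one lowers $c_{h_z}(x,r)$ by at most two. Any level can be rounded up into $\mathcal R$ by adding at most $\nu/J+1$. Put

$$\kappa=\lambda-\alpha\mu-2\nu/J-5.$$

Call $z$ *$r$-bad* if $c_{h_z}(x,r)\ge\kappa$ for some $x\le r$, and fix one such $x$ as its *witness*. We have shown that at least half of all locations are $r$-bad for some $r\in\mathcal R$.

*Bad sites have few neighbours with the same owner.* Condition on $r$ and $B$, and let $\pi_i=|C_i\cap B|/|B|$. Take an $r$-bad location $z\in C_i\cap B$ with witness $x$. Write $h=h_z$, so that $\pi_i=2^{-h(r)}$, and put

$$Y_z=|Z\cap C_i\cap D_x(z)|.$$

Suppose the smallest square containing $z$ and $z'\in B$ has level $\sigma$. Given $z\in Z$, the probability that $z'\in Z$ is $\frac13\,2^{-(\sigma-1)}$ if $1\le\sigma\le y$, and $2^{-y}$ if $\sigma>y$. Hence

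$$\mathbb E[Y_z\mid z\in Z]\le\sum_{\sigma=0}^x|C_i\cap D_\sigma(z)|\ 2^{-\min\{\sigma,y\}}.$$

A term with $\sigma\ge y$ is at most

$$2^{2x-h(x)-y}=|Z|\,2^{x-(2r-x+h(x))}.$$

A term with $\sigma<y$ occurs only when $y>0$. By (3) and (20), it equals

$$2^{\sigma-h(\sigma)}\le2^{x-g_h(x)}\le2|Z|\,2^{x-(\lambda+g_h(x))}.$$

By (4), every term is at most $2|Z|\,2^{x-c_h(x,r)-h(r)}\le2|Z|\pi_i2^{x-\kappa}$.

Call an $r$-bad site $z\in Z\cap C_i$ with witness $x$ *sparse* if

$$Y_z\le4(\nu+1)\,|Z|\,\pi_i\,2^{x-\kappa}. \tag{22}$$

By Markov's inequality, an $r$-bad location is sparse with probability at least $1/2$, given that it lies in $Z$. Averaging over $B$ and $r$, the expected fraction of $Z$ that is sparse is at least $1/(4J)$.

*Sparse sites are slow to collect.* Let $V\subseteq Z$. By Lemma 1(a), robot $i$ visits sites in at most $4T_P(V)2^{-x}$ squares of level $x$. In each such square, the number of sparse sites with owner $i$ and witness $x$ is at most the right side of (22).

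Sum over $x$ and $i$, using $\sum_i\pi_i=1$. The set $V$ contains at most $16(\nu+1)^22^{-\kappa}\,|Z|\,T_P(V)$ sparse sites. Therefore

$$\mathbb E\frac{|V|}{|Z|}\le1-\frac1{4J}+16(\nu+1)^2\,2^{-\kappa}\ \mathbb E\,T_P(V). \tag{23}$$

The distribution of $Z$ does not depend on $P$, so we may average (23) over the random partition. The hypotheses and (21) then give $1/J\lesssim\nu^32^{-\kappa}\rho\,n$. Since $2^\kappa=n\,m^{1-\alpha}n^{-2/J}/32$, this is (19). □

Taking $V=Z$ and $J=\log n$ in Theorem 2, and combining it with Theorem 1, answers our question.

**Corollary 3** (Cost of Partitioning First)**.** *In the model of Section 3,*

$$\frac{m^{1-\alpha(\xi)}}{(\log n)^4}\ \lesssim\ R(n,m)\ \lesssim\ m^{1-\alpha(\xi)}(\log n)^3. \tag{24}$$

*In particular, $R(n,m)=m^{1-\alpha(\xi)+o(1)}$ as $m\to\infty$ with $\xi$ bounded.*

### 5.1 Analysis

The shared labels occupy $O(N)$ bits, and the owner of a location is found with $O(\log n)$ lookups. A robot has at most $|C_i|$ alive squares at each level, so it can list its territory in $O((N/m)\log n)$ steps. It needs no TSP solver, and its route does not depend on the sites of any other robot.

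The theorems concern the assignment and visiting of sites, and apply to any method of selecting them that is independent of the labels. If $Z$ is the greedy set for a normalised monotone submodular objective, the team keeps the full guarantee of $1-1/e$ within the expected time (17). Computing that set may require communication. It requires none in the simpler case where each location has its own reward, known to its owner, and all rewards above a preset threshold are to be collected.

### 5.2 Relation to Dynamic Vehicle Routing

In dynamic vehicle routing, a partition can be fitted to a known demand density [Pavone *et al.*, 2011]. The partition of [Patten *et al.*, 2013] is likewise fitted to a prior. Our lower bounds apply when such a prior does not predict the eventual sites.

In that setting, Corollary 3 gives a negative answer to the worst-case form of the time-optimality question in [Patten *et al.*, 2013, Section 5.2]. For every fixed $\xi>1$, no partition chosen in advance is within a constant, or even polylogarithmic, factor of the coordinated time. Their quota rule avoids this slowdown by changing which sites are observed.

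## 6 Results

All results in this section are analytical. Table 1 evaluates (6) for $1\le\xi\le13$.

| Range of $\xi=\log n/\log m$ | $\alpha(\xi)$ | Slowdown, up to logarithms |
|---|---|---|
| $[1,\ 7/3]$ | $(5-\xi)/4$ | $(n/m)^{1/4}$ |
| $[7/3,\ 7/2]$ | $1-\xi/7$ | $n^{1/7}$ |
| $[7/2,\ 11/2]$ | $1/2$ | $m^{1/2}$ |
| $[11/2,\ 7]$ | $1-\xi/11$ | $n^{1/11}$ |
| $[7,\ 23/3]$ | $(15-\xi)/22$ | $(nm^7)^{1/22}$ |
| $[23/3,\ 13]$ | $1/3$ | $m^{2/3}$ |

Table 1: The first steps of the staircase.

At $\xi=\xi_{k+1}$, the last two entries of (6) are strictly below $1/k$. Hence there is a plateau at $\alpha=1/k$ for every $k\ge2$. Along a plateau, a polynomial increase in the size of the grid leaves the exponent unchanged. Since $2^{k-1}\le\xi+1<2^{k+1}$ on $[\xi_k,\xi_{k+1})$, (7) also gives $|1/\alpha(\xi)-\log(\xi+1)|\le2$.

### 6.1 Deterministic and convex territories

Both randomness and non-convexity are needed to reach the optimum.

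**Proposition 4.** *In the model of Section 3:*

*(a) every deterministic partition has slowdown $\gtrsim\min\{m,\ n/m\}$;*

*(b) every random partition whose territories always have convex hulls with pairwise disjoint interiors has slowdown $\gtrsim\min\{m,\ \sqrt{n/m}\}$.*

*Proof.* Distinct locations are at least one unit apart, so $n+L(A)\ge|A|$ for every $A$.

(a) Let $Z$ be a largest territory. Then $T_P(Z)\ge n+L(Z)\ge n^2/m$, while $T^*(Z)\lesssim n+L(Z)/m$.

(b) Let $Z$ be a uniformly random square of level $\lfloor\lambda/2\rfloor$. Its side is $\ell\asymp\sqrt{nm}$, and Lemma 1 gives $T^*(Z)\lesssim n$.

Every square of this level that meets a territory lies within distance $\sqrt2\,\ell$ of the territory's convex hull. A hull of area $S$ has perimeter at most $4n$. By Steiner's formula for the area of a neighbourhood of a convex set, its territory meets $\lesssim S/\ell^2+n/\ell$ such squares.

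The hull areas sum to at most $n^2$, so the expected number of territories meeting $Z$ is $\lesssim1+m\ell/n$. By Jensen's inequality, the largest share of $Z$ has expected size $\gtrsim\ell^2/(1+m\ell/n)$. Averaging over the partition, the slowdown is $\gtrsim m/(1+m\sqrt{m/n})$. □

Part (b) covers Voronoi and power diagrams, however they are randomised. At $n=m^3$ they have slowdown of order $m$, as a single robot does, whereas Alg. 1 has slowdown $m^{3/7+o(1)}$. By Table 1 and (7), both lower bounds in Proposition 4 exceed the optimum polynomially for every fixed $\xi>1$.

### 6.2 Gathering part of the information

Fix $\xi$ and $\eta>0$, and take $J=\lceil4\xi/\eta\rceil$ in Theorem 2. For large $m$, collecting an expected fraction $1-1/(8J)$ of the mutual information $F(V)=|V\cap Z|$ still forces a slowdown of at least $m^{1-\alpha(\xi)-\eta}$. The permitted loss does not shrink as the team grows.

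The situation changes if the team accepts a logarithmic loss of information.

**Proposition 5.** *In the model of Section 3, there is a random partition with the following property. For every fixed $Z$, a team that knows $Z$ can choose $V\subseteq Z$ such that $T_P(V)\lesssim T^*(Z)$ and*

$$\mathbb E\,F(V)\ge\frac{F(Z)}{2(1+\log n)}$$

*for every normalised monotone submodular $F$.*

*Proof.* Choose a level $x$ uniformly from $\{0,\dots,\nu\}$. Assign each square of that level to an independent, uniformly random robot.

Orient an optimal tour of $Z$. For a square $D$, let $w(D)$ be the total length of the tour edges that start at sites of $D$. If $Z\subseteq D$, then $L(Z\cap D)=w(D)$. Otherwise these edges, clipped to the convex hull of $D$, form a connected graph together with its boundary, as in [Karp, 1977]. In either case $L(Z\cap D)\le2w(D)+8n$.

Call $D$ *light* if $w(D)\le2n+L(Z)/m$. Single locations are light, so the maximal light squares tile $G$. At most $m$ squares of any level are not light. Hence each level has at most $4m$ maximal light squares.

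A robot that owns at most eight maximal light squares of the chosen level visits all their sites. Every other robot stays idle. By Lemma 1(c), the time taken is $\lesssim T^*(Z)$.

Fix $z\in Z$. The level of its maximal light square is chosen with probability $1/(\nu+1)$. Given this, its owner receives on average at most four other such squares, so $z$ is visited with probability at least $1/2$. Finally, order $Z$ as $z_1,z_2,\dots$. Submodularity gives

$$F(V)\ge\sum_{z_j\in V}\big(F(\{z_1,\dots,z_j\})-F(\{z_1,\dots,z_{j-1}\})\big),$$

and taking expectations completes the proof. □

## 7 Conclusion

We have determined, up to polylogarithmic factors, the worst-case cost of assigning territories before the observation sites are known. The result holds on a square grid with short observation times and a deployment allowance. The cost is governed by an explicit staircase in $\log n/\log m$, and it is attained by territories that interleave at a sparse sequence of scales.

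Interleaved territories do not separate the robots physically, so collision avoidance must be supplied by other means. The logarithmic factors also mean that our bounds describe scaling and do not predict the performance of small teams. It remains open to close the logarithmic gap in (24), and to find the slowdown needed for a prescribed fraction of the information, such as one half. Long observation times and three-dimensional workspaces are not covered by our analysis.
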